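# Minimum Training Error Discretization Faster than Dynamic Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

A sample of $n$ labeled points can be cut into at most $k$ intervals with the least Training Set Error (*TSE*) by dynamic programming in $O(kn)$ time. Pruning of cut points helps on real data, but for an unrestricted number of classes the worst-case bound has stood since the 1990s.

We give an exact randomized algorithm that runs in $O(nk^{0.961})$ time, up to logarithmic factors, for every $k$ and any number of classes. It finds the minimum errors of the arities $1,\ldots,k$ simultaneously. The complete error curve of a sample is thus obtained in truly subquadratic time.

The algorithm uses fast matrix multiplication, and we prove that this cannot be avoided. Any $O(nk^{1-\varepsilon})$ time discretization algorithm can be turned into a subcubic algorithm for Boolean matrix multiplication, and conversely.

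## 1. Introduction

Suppose that labeled points on the real axis are to be summarized by at most $k$ intervals, each of which predicts one class. The most direct criterion for choosing the intervals is the number of misclassified points, the *Training Set Error*. Minimizing it is a subroutine in learning shallow decision trees (Auer, Holte & Maass, 1995). In model selection one needs the minimum for every arity (Kearns et al., 1997).

The standard solution is a dynamic program that spends time proportional to $k$ on every point. Elomaa and Rousu (2002) determined how far its input can be reduced by comparing adjacent values. They also observed that the program does exactly the bookkeeping that the remaining cut points seem to call for, and judged a conceptual improvement to be difficult. In this paper we determine whether such an improvement exists and what it takes.

We show that it exists for all $n$ and $k$ and for any number of classes. The running time is $\tilde O(nk^{1-\varepsilon})$ for every $\varepsilon<(3-\omega)/(30-6\omega)$, where $\omega$ is the exponent of matrix multiplication and $\tilde O$ hides powers of $\log n$. Strassen's algorithm already gives a positive $\varepsilon$. We also show that any such improvement, however obtained, contains a subcubic algorithm for Boolean matrix multiplication. Beating the dynamic program and beating cubic Boolean matrix multiplication are therefore equivalent tasks.

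Section 2 defines the problem and reviews earlier algorithms. Section 3 develops operations that serve many arities at once, and Section 4 builds the algorithm from them. The converse reduction is proved in Section 5. The last section discusses what remains open.

## 2. Minimum *TSE* Discretization with Many Classes

Points with equal value form a *bin*. We number the bins from left to right, and cuts are allowed only between bins. The points of one class in one bin form a *cell*. A (nonempty) cell $p$ has a bin $x_p$, a class $y_p$, and a *weight* $w_p$, the number of its points. Let $TSE_j$ be the least error of a partition into at most $j$ labeled intervals. We assume $k\le n$.

A *chain* is a sequence of cells with strictly increasing bins, and its weight is the sum of their weights. A *change* is a pair of consecutive cells with different classes. The changes divide the chain into *runs*. The cells that $j$ labeled intervals classify correctly form a chain with at most $j-1$ changes. Conversely, cutting between the runs of a chain classifies all its cells correctly. Hence $n-TSE_j$ is the largest weight of a chain with at most $j-1$ changes.

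Add a new first bin with a single cell $\sigma_0$ of weight $n+1$, and a new last bin with a single cell $\sigma_1$ of weight 1. Give each of them a new class. Let $D_j(p)$ be the largest weight of a chain that ends in $p$ and has at most $j$ changes. For $j\ge1$ every chain attaining $D_j(p)$ starts in $\sigma_0$, so
$$TSE_j=2n+2-D_{j+1}(\sigma_1).$$
We put $K=k+1$ and call the indices $j=0,\ldots,K$ *rows*. The *standard program* computes $D_j(p)-w_p$ as the maximum of 0, the value $D_j$ of the previous cell of the same class, and the best value $D_{j-1}$ in earlier bins. It takes constant time per cell and row.

The *row of a cell* on a given chain is the number of changes up to that cell. A chain is *tight* if, for each of its cells $p$, the prefix ending in $p$ has weight $D_j(p)$, where $j$ is the row of $p$. Every chain attaining a value $D_j(b)$ is tight, since otherwise a prefix could be replaced by a heavier one. Tight chains have two properties that we use repeatedly.

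- **(T1)** A run contains all cells of its class that lie between its first and last cell. Otherwise a missing cell could be inserted.
- **(T2)** If $q$ has row $j$, then any chain that ends before bin $x_q$ and has at most $j-1$ changes weighs at most $D_j(q)-w_q$, the weight preceding $q$. Otherwise appending $q$ to it would exceed $D_j(q)$.

Let us review the earlier algorithms. For two classes, Maass (1994) obtained time $O(n\log n+nk^2)$, Fulton, Kasif, and Salzberg (1995) obtained $O(kn)$ after sorting, and Kearns et al. (1997) obtained $O(n\log n)$ by a greedy method specific to two classes. For $m$ classes the programs of Auer (1997) and Birkendorf (1997) take $O(kmn)$ time. Skipping empty cells, as above, makes this $O(kn)$. Restricting the cuts to boundary points (Fayyad & Irani, 1992) or alternation points (Elomaa & Rousu, 2002) does not change the worst case. We know of no earlier polynomial improvement on $O(kn)$ for unrestricted $m$.

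The closest work in technique concerns range mode queries, which ask for the majority classes of given intervals. Chan et al. (2014) reduced Boolean matrix multiplication to such queries. Vassilevska Williams and Xu (2020) accelerated batches of them with monotone matrix products, and our use of checkpoints and of a frequency threshold follows this line of work. In discretization, however, the intervals are not given, and each choice depends on the earlier ones. The standard program also works on a sparse graph, so even a subcubic algorithm for general min-plus products (Alman & Vassilevska Williams, 2026) does not apply to it directly.

## 3. Processing Many Arities Together

A *monotone product* of order $t$ is the matrix $P_{ij}=\max_l(A_{il}+B_{lj})$, where $A$ and $B$ are $t\times t$ integer matrices with entries of absolute value $O(t)$. We require that all rows of $B$, or all columns of $B$, are monotone in the same direction. The direction, and the choice between maximum and minimum, can be altered by reversing indices and changing signs.

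We use two published results, both for randomized algorithms.

- Monotone products take $\tilde O(t^{3-\gamma})$ expected time for every $\gamma<(3-\omega)/2$ (Chi et al., 2022, Theorems 1.1 and 1.3).
- The max-plus convolution of two nondecreasing sequences of length $L$ with entries in $\{0,\ldots,M\}$ takes $\tilde O(L\sqrt M)$ time (Bringmann, Dürr & Polak, 2024, Theorem 7). This algorithm uses the fast Fourier transform but no matrix multiplication.

Jin et al. (2026) give deterministic versions. By $O(\log n)$ repetitions we may assume that all subroutine calls succeed, except with probability $1/(2n)$ in total.

The first lemma shows that Boolean products alone give a positive $\gamma$. It is needed only for the equivalence in Section 5. Its proof combines known techniques (Matoušek, 1991; Bringmann et al., 2019; Chan, Vassilevska Williams & Xu, 2023).

**Lemma 1** *Given an $O(t^\beta)$ time algorithm for Boolean matrix multiplication, $2\le\beta<3$, monotone products can be computed with high probability in $\tilde O(t^{3-(3-\beta)/6})$ time.*

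**Proof** In the column case assume that $B_{lj}$ is nonincreasing in $l$, and replace each row of $A$ by its prefix maxima. This does not change $P$.

Let $d=\lceil t^{(3-\beta)/6}\rceil$. Call $l$ a *candidate* for $(i,j)$ if the rounded sum $\lfloor A_{il}/d\rfloor+\lfloor B_{lj}/d\rfloor$ is within 1 of its maximum over $l$. Every maximizer of $A_{il}+B_{lj}$ is a candidate, and every candidate satisfies $A_{il}+B_{lj}>P_{ij}-3d$.

We can list up to $\lceil t/d\rceil$ candidates for all pairs in $\tilde O(t^3/d)$ time. In the column case the rounded sum consists of $O(t/d)$ constant pieces as a function of $l$. In the row case fix $i$ and let $j$ increase. The $t$ rounded sums change $O(t^2/d)$ times in all, and we keep them in a search tree. This settles the pairs with at most $t/d$ candidates.

With high probability a random set of $O(d\log n)$ indices contains a candidate of every other pair. For each sampled $l_0$ and each integer $0\le e<3d$ we test, for all $(i,j)$, whether some $l$ satisfies
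$$A_{il}-A_{il_0}-e=B_{l_0j}-B_{lj}.$$
A positive test shows that the sum $A_{il_0}+B_{l_0j}+e$ is attained. For the remaining pairs the largest such sum is $P_{ij}$.

For a fixed $l$, at most $d^3$ values of the left side occur for more than $t/d^3$ indices $i$. These values are handled by one Boolean product of dimensions $t\times td^3\times t$. The matches of all other values are listed in $\tilde O(t^3/d^3)$ time. The $\tilde O(d^2)$ tests thus cost $\tilde O(d^5t^\beta+t^3/d)=\tilde O(t^3/d)$. □

Next we remove the bound on one of the sequences in a convolution.

**Lemma 2** *Let $X_0\le\cdots\le X_K$ and $0\le f_0\le\cdots\le f_K\le u$ be integers, $u\ge1$. The values $\max_{i\le j}(X_i+f_{j-i})$, $0\le j\le K$, can be computed in $\tilde O(K\sqrt u)$ time.*

**Proof** A maximizing index satisfies $X_i\ge X_j-u$. For each value $r$ taken by $\lfloor X_j/u\rfloor$, consider the stretch of indices $i$ with $\lfloor X_i/u\rfloor\in\{r-1,r\}$. Subtract $(r-1)u$ from it, which leaves entries below $2u$, and convolve it with an equally long prefix of $f$. This gives the answers for all $j$ with $\lfloor X_j/u\rfloor=r$. The stretches have total length at most $2(K+1)$. □

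From now on assume that monotone products take $\tilde O(t^{3-\gamma})$ time, $0<\gamma\le1$, and put $\delta=\gamma/2$.

A *group* $G$ is a set of cells of one class with total weight $w(G)\le t$. Let $G(\tau)$ be its weight in the bins up to $\tau$. A *batch* is a set of at most $t$ disjoint groups. We ask two kinds of queries about a batch, corresponding to the end and the beginning of a run.

- An *exit query* gives an integer $z(G)$ for each group. Let $z^*$ be the largest of these. For each integer $v\in(z^*,z^*+t]$, the query asks for the least $\tau$, if any, such that $z(G)+G(\tau)\ge v$ for some $G$.
- An *entry query* gives a nonempty set of pairs $(v,\tau_v)$, where the integers $v$ are distinct and differ by at most $t$. For each $G$ it asks for $\max_v\,(v+w(G)-G(\tau_v))$.

A single query takes about $t^2$ steps directly. Many queries can be answered faster.

**Lemma 3** *Any $Q\ge t$ queries to one batch can be answered in $\tilde O(Qt^{2-\delta})$ time.*

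**Proof** List the at most $t^2$ cells of the batch in the order of their bins. Let $C(G,i)$ be the weight of $G$ among the first $i$ cells; any one such value is available by binary search. The *checkpoints* are the multiples of $\lceil t^{1-\delta}\rceil$, including 0, and the end of the list. There are $O(t^{1+\delta})$ of them.

In an exit query, shift the values so that $z^*=0$ and raise every $z(G)<-t$ to $-t$. This does not affect the answers. For $t$ queries, the values $\max_G(z(G)+C(G,\pi))$ at all checkpoints $\pi$ are given by $O(t^\delta)$ monotone products. For each $v$, find the first checkpoint at which this maximum reaches $v$. Then scan the cells since the previous checkpoint. Return the bin of the first cell $i$ whose own group satisfies $z(G)+C(G,i)\ge v$.

In an entry query, shift the values $v$ into $[0,t]$. Let $i_v$ be the number of listed cells in the bins up to $\tau_v$. We need $\max_v(v-C(G,i_v))$ for each $G$. Put $A(\pi)=\max\{v\mid i_v\le\pi\}$, or $A(\pi)=-t$ if there is no such $v$. For $t$ queries and all groups, $O(t^\delta)$ monotone products give $\max_\pi(A(\pi)-C(G,\pi))$. This never exceeds the required maximum.

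For each $v$, let $\pi_v$ be the first checkpoint with $\pi_v\ge i_v$. Scan the cells $i_v+1,\ldots,\pi_v$ and evaluate $v-C(G,i_v)$ for the groups met. Any other group has $C(G,\pi_v)=C(G,i_v)$, so for it the product already accounts for $v$.

In both cases the products cost $\tilde O(t^\delta t^{3-2\delta}/t)$ per query and the scans cost $\tilde O(t\cdot t^{1-\delta})$. □

## 4. Speeding Up the Search

We use the parameters
$$t=\lfloor K^{1/(3+6\delta)}\rfloor,\qquad u=\lceil t^{2+4\delta}\rceil,\qquad s=\lceil ut^{1+\delta}\rceil .$$
The aim is to save a factor of $t^\delta$ over the standard program.

### 4.1 Hubs and Links

We compute $D_j$ only at randomly chosen cells, a device familiar from path problems (Ullman & Yannakakis, 1991). Let $n'=2n+2$. The cells $\sigma_0$ and $\sigma_1$ are *hubs*. Every other cell $p$ is made a hub independently with probability $\min\{1,6w_p\ln n'/u\}$. The expected number of hubs is $\tilde O(n/u)$.

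A *link* is a part of a tight chain that leads from a hub $a$ to the next hub $b$ and has weight at most $u$ strictly between them. Before sampling, fix one chain attaining $D_j(p)$ for every cell $p$ and every $1\le j\le K$. A set of cells of weight more than $u$ contains no hub with probability at most $n'^{-6}$. The fixed chains have at most $n'^4$ contiguous parts. Hence, with probability at least $1-n'^{-2}$, every fixed chain that ends in a hub is a concatenation of links starting from $\sigma_0$. We assume this event in the correctness proofs.

For each hub $a$ we keep *estimates* $X_j(a)\le D_j(a)$, initially $w_a$. After each operation we take prefix maxima, so the estimates are nondecreasing in $j$. A link is *ready* if the estimate of its first hub is exact in the row of that hub. It is *done* if the same holds for its last hub.

A link that stays within a light range of bins will be handled by convolution. The difficulty lies in links that pass over a lot of data while collecting little weight, and we treat these first.

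### 4.2 Links that Cross a Border

Let $I$ be a range of bins, divided into a left and a right part. Let $I$ have weight $n_I$ and contain $h_I$ hubs. A link is *crossing* if it leads from a hub of the left part to a hub of the right part. We may assume that the left part contains a hub. Let $M_j$ be the largest estimate $X_j(a)$ in the left part when the procedure below begins. The *window* of row $j$ is
$$W_j=\{M_j-u,\ldots,M_j+u\}.$$

**Lemma 4** *Let $p$ be a cell of row $j$ on a ready crossing link. If the link has a change immediately after $p$, then $D_j(p)\in W_j$.*

**Proof** Let the link lead from $a$, of row $i\le j$, to $b$. Then $D_j(p)\le X_i(a)+u\le M_j+u$. On the other hand, some chain of weight at least $M_j$ with at most $j$ changes ends in the left part. The row of $b$ exceeds $j$. By (T2), $M_j$ is therefore at most the weight preceding $b$, which is at most $D_j(p)+u$. □

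Thus only $2u+1$ values matter in each row, however large $I$ is. As in the threshold method of Hunt and Szymanski (1977), we record where each value is first reached.

**Lemma 5** *In time $\tilde O\big(K(n_It^{-\delta}+h_It+ut)\big)$ the estimates can be raised so that every ready crossing link becomes done and no estimate exceeds its true value.*

**Proof** *Grouping the cells.* Build a balanced binary tree whose leaves are the bins of $I$, and identify each node with its range of bins. A class is *heavy* in a node if its cells there weigh more than $t$ or include a hub.

If class $c$ is heavy in a leaf, its cell in that leaf is *special*, and the leaf is its *home*. In particular, all hubs are special. If $c$ is heavy in the parent of a node $J$ but not in $J$, its cells in $J$, if any, form a group with home $J$. Special cells and groups are called *units*. If a class is heavy in the root, its units partition its cells in $I$ and have disjoint homes. Other classes have no units.

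At each depth there are at most $n_I/t+h_I$ pairs of a node and a class heavy in it. Hence there are $\tilde O(n_I/t+h_I)$ units. We divide the groups of each home into batches of exactly $t$ groups and at most one smaller batch.

For $1\le d\le t$, let $\mathrm{next}_d(\tau)$ be the least bin $\tau'\in I$ such that some class has weight at least $d$ in $(\tau,\tau']$, or $\infty$ if there is none. This table takes $O(n_It)$ time: follow each cell through at most $t$ cells of its class, and take suffix minima.

*The sweep.* We maintain three kinds of variables.

- For each row $j$ and $v\in W_j$ there is a bin $T_j(v)$, initially $\infty$. The pair $(j,v)$ *fires* when the sweep reaches this bin.
- The *level* $\ell_j$ is the largest $v$ for which $(j,v)$ has fired. Initially $\ell_j=-\infty$, and always $\ell_{-1}=-\infty$.
- For each row $j$ and each class $c$ with units there is a register $Z_j(c)$, initially 0.

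To *lower* or *raise* a variable to a value means to take the minimum or maximum of the two. Updates outside the rows or windows are ignored. We traverse the tree depth first, from left to right, and perform the following steps.

**A.** On entering a node $J$, consider each batch with home $J$ and each row $j$. Let $z(G)=Z_j(c)$ for a group $G$ of class $c$, and let $z^*$ be the largest of these values in the batch. For each $v\in W_j$ with $v\ge z^*$ and $v>\ell_j$, lower $T_j(v)$ to the least $\tau\in J$, if any, such that $z(G)+G(\tau)\ge v$ for some $G$ in the batch.

**B.** At a leaf $\tau$, consider each special cell $q$ in it and each row $j$. Let $z=w_q+\max\{Z_j(y_q),\ell_{j-1}\}$. If $q$ is a hub, replace both $z$ and $X_j(q)$ by their maximum. Set $Z_j(y_q)=z$ and lower $T_j(z)$ to $\tau$.

**C.** Next, at the same leaf, fire every pair with $T_j(v)=\tau$. That is, raise $\ell_j$ to $v$, and lower $T_{j+1}(v+d)$ to $\mathrm{next}_d(\tau)$ for $d=1,\ldots,t$.

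**D.** On leaving $J$, consider each group $G$ with home $J$, say of class $c$, and each row $j$. Add $w(G)$ to $Z_j(c)$. Then raise $Z_j(c)$ to $v+w(G)-G(T_{j-1}(v))$ for every fired pair $(j-1,v)$ with
$$v\ge\max\{\ell'_{j-1},\ \ell_{j-1}-t\}.\tag{1}$$
Here $\ell'$ denotes the levels at the moment when $J$ was entered.

No step proposes a bin whose step C is over. Hence every pair with finite $T_j(v)$ fires exactly once, and $T_j(v)$ does not change afterwards.

*No value is too large.* Along with $X_j(a)\le D_j(a)$, the sweep maintains two invariants.

- If $T_j(v)$ is finite, some chain of weight at least $v$ with at most $j$ changes uses no bin beyond $T_j(v)$.
- Some chain of weight at least $Z_j(c)$ uses no bin beyond the home of the last finished unit of $c$, and has at most $j$ changes even with a cell of class $c$ appended. Initially this is the empty chain.

Each update either copies a certified value or appends later cells of a single class to a certified chain. That chain is either the one for the register of the same class and row, or one with at most $j-1$ changes when row $j$ is being updated. All invariants are therefore preserved.

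*Every ready crossing link becomes done.* Let such a link lead from $a$ to $b$. We go through its runs in order, regarding the first as starting in $a$ and the last as ending in $b$. We prove by induction that if a run other than the last ends in a cell $p$ of row $j$, then $(j,D_j(p))$ fires no later than at bin $x_p$. By Lemma 4, this value lies in the window.

Let $\rho$ be a run of class $c$ and row $j$ that ends in $p$. Unless $\rho$ is the first run, let $v'$ be the weight preceding it on the tight chain. By induction, $(j-1,v')$ fires at some bin $\tau'$ before $\rho$ begins.

Suppose first that $\rho$ has weight $d\le t$ and contains no special cell. Then it is neither the first nor the last run. Step C lowers $T_j(v'+d)$ to $\mathrm{next}_d(\tau')\le x_p$, and $v'+d=D_j(p)$, as required.

Otherwise $c$ is heavy in the root and $\rho$ is not contained in a single group. Let $U_1,\ldots,U_r$ be the units that meet $\rho$, from left to right. By (T1) they are consecutive units of $c$, and $\rho$ can omit only an initial part of $U_1$ and a final part of $U_r$. We claim that if $i<r$ or $U_i$ is special, then after $U_i$ is finished
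$$Z_j(c)\ge D_j(\text{last cell of }U_i).\tag{2}$$

There are three cases for $U_1$.

- If $U_1=a$, then (2) follows from step B because the link is ready.
- If $U_1$ is another special cell, then (2) follows from step B because $\ell_{j-1}\ge v'$.
- If $U_1$ is a group $G$, then $r\ge2$. Applying (T2) to the first cell of $\rho$ gives $\ell'_{j-1}\le v'$. Applying it to the first cell of $U_2$ gives $\ell_{j-1}\le v'+t$ when the home of $G$ is left. Thus $v'$ satisfies (1), and step D raises $Z_j(c)$ to at least $v'+w(G)-G(\tau')$. This gives (2).

Each further unit covered by the claim lies wholly in $\rho$, and step B or D adds its weight to the register. This proves (2).

If $U_r$ is special, it is the cell $p$. The value $z$ computed in step B is at least $D_j(p)$ by (2), and at most $D_j(p)$ by the invariants. If $\rho$ is the last run, then $p=b$ and the link is done. Otherwise step B lowers $T_j(D_j(p))$ to $x_p$.

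If $U_r$ is a group $G$, then $r\ge2$ and $\rho$ is not the last run. Put $v=D_j(p)$ and consider step A at the home of $G$. By (2) for $U_{r-1}$ we have $z(G)+G(x_p)\ge v$. Applying (T2) to the cell following $p$ gives $z^*\le v$ and $\ell_j\le v$. If $\ell_j=v$, the pair has already fired. Otherwise step A lowers $T_j(v)$ to at most $x_p$. The induction is complete.

*Running time.* Building the units and the table takes $\tilde O(n_It)$ time, which is within the bound because $K\ge t^{1+\delta}$. Initialization, step B, the additions in step D, and saving the levels at nodes that have groups cost $\tilde O(K)$ per unit and $O(Ku)$ in addition. With the pairs kept in a priority queue, step C costs $\tilde O(Kut)$ in all.

For a given batch, step A is one exit query per row; the value $v=z^*$ simply receives the first bin of $J$. Step D is at most one entry query per row. In either step the queries of all rows are available at the same moment. There are $\tilde O(n_I/t^2+h_I/t)$ batches of full size, so by Lemma 3 they cost $\tilde O(K(n_It^{-\delta}+h_It))$.

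The smaller batch of a node $J$, with $g<t$ groups, is processed directly in $\tilde O(g)$ time per value $v$. Let $\Delta_j(J)$ be the number of values in $W_j$ that exceed the level on entering $J$ but not the level on leaving it. In step A only values up to $\max_G(z(G)+w(G))$ need to be considered. Each of those considered fires within $J$, so there are at most $\Delta_j(J)$ of them. By (1), step D considers at most $\Delta_{j-1}(J)+1$ values.

The batch thus costs $\tilde O(Kg+t\sum_j\Delta_j(J))$. For a fixed row, the numbers $\Delta_j(J)$ sum to at most $2u+1$ over the nodes of one depth. Hence the smaller batches cost $\tilde O(K)$ per unit and $\tilde O(Kut)$ in addition. □

### 4.3 The Complete Algorithm

**Theorem 1** *Suppose that monotone products take $\tilde O(t^{3-\gamma})$ time, $0<\gamma\le1$, and let $\varepsilon=\gamma/(6+6\gamma)$. For any number of classes and any $k\le n$, the values $TSE_1,\ldots,TSE_k$ can be computed in expected time $\tilde O(nk^{1-\varepsilon})$. An optimal partition for any one of these arities is then found in $\tilde O(nk^{2/3})$ time. All outputs are correct with probability at least $1-1/n$.*

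**Proof** Divide the bins greedily into *blocks*, each of which either weighs at most $s$ or is a single bin. Two adjacent blocks weigh more than $s$ together, and $s=O(n)$, so there are $O(n/s)$ blocks. We process the sequence of blocks recursively: first its left half, then the border between the halves by Lemma 5, and then its right half.

A block consisting of one bin needs no work. In any other block we treat the hubs $b$ from left to right. For each hub $a$ of the block with $x_a<x_b$, let $i_0=0$ if $y_a=y_b$ and $i_0=1$ otherwise. Consider the chains from $a$ to $b$ with at most $i+i_0$ changes. Let $f_i$ be the largest weight that such a chain has strictly between $a$ and $b$, truncated at $u$.

At most $u$ intermediate cells are needed to attain a truncated value. Hence the standard program, started from $a$ with rows $0,\ldots,u+1$, gives these sequences for all $b$ in $O(su)$ time. By Lemma 2 we raise every $X_{j+i_0}(b)$ to
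$$w_b+\max_{i\le j}\,(X_i(a)+f_{j-i}).$$
No estimate becomes too large, and every ready link from $a$ to $b$ becomes done.

Consider a fixed chain that ends in a hub. Its first link is ready from the start. A link within a block is handled after its first hub has been treated. A link between two blocks is handled by the call of Lemma 5 that separates them, which comes after the first block and before the second. By induction every link is ready when it is handled. Therefore $X_j(b)=D_j(b)$ for all hubs $b$ and all $j\ge1$. Taking $b=\sigma_1$ gives the errors.

The expected running time has three parts.

- Lemma 5 is called $O(n/s)$ times, and every bin takes part in $O(\log n)$ calls. The total is $\tilde O\big(K(nt^{-\delta}+nt/u+nut/s)\big)$.
- Computing the sequences $f$ takes $\tilde O((n/u)\cdot su)=\tilde O(nt^{3+5\delta})$ time.
- A block of weight at most $s$ has $\tilde O(s^2/u^2)$ pairs of hubs in expectation. The convolutions therefore take $\tilde O(nKs/u^{3/2})$ time.

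By the choice of parameters each part is $\tilde O(nKt^{-\delta})$. Moreover $t^\delta=\Theta(K^\varepsilon)$, because $\delta/(3+6\delta)=\varepsilon$.

To recover a chain attaining $D_j(b)$, where $b\ne\sigma_0$ is a hub and $j\ge1$, run the standard program leftwards from $b$ with rows $0,\ldots,u+1$. It gives the largest weight $E_i(a)$, not counting $a$, of a chain from $a$ to $b$ with at most $i$ changes. Stop at the first bin that contains a hub $a$ with
$$X_{j-i}(a)+E_i(a)=X_j(b)$$
for some $i\le\min\{j,u+1\}$. The last link of the fixed chain shows that such a hub exists.

The equality forces $X_{j-i}(a)=D_{j-i}(a)$. Since an optimal chain for $D_j(b)$ starts in $\sigma_0$, either $a=\sigma_0$ or $j-i\ge1$. In the latter case we continue from $a$ and row $j-i$. Every bin is passed once, so the time is $\tilde O(nu)=\tilde O(nk^{2/3})$. □

With the product of Chi et al. (2022), the theorem holds for every $\varepsilon<(3-\omega)/(30-6\omega)$. Since $\omega<2.372$ (Alman et al., 2025), the running time is $\tilde O(nk^{0.961})$. For $k=n$ we obtain the minimum errors of all arities in $O(n^{1.961})$ time.

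Bins may contain any mixture of classes. The theorem therefore also finds the best sequence of experts with fewer than $k$ switches, given the 0/1 losses of $m$ experts in $V$ rounds. The time is $\tilde O(mVk^{0.961})$ in place of $O(mVk)$.

## 5. On the Necessity of Fast Matrix Multiplication

We now show that a discretization algorithm can detect triangles. The arity is used to check that two indices are equal, as in the lower bound of Kociumaka and Polak (2023) for hop-bounded paths. The reduction needs neither weights nor repeated values.

**Theorem 2** *Let $0<\alpha\le1/2$ and $0<\varepsilon\le1$. Suppose that an algorithm computes $TSE_k$ in $O(nk^{1-\varepsilon})$ time for samples with distinct values, $k=\Theta(n^\alpha)$, and at most $3k$ classes. Using it, a triangle in an $N$-vertex graph can be detected in $\tilde O(N^{3-\varepsilon\alpha/(1-\alpha)})$ time.*

**Proof** Let $q=\lceil N^{\alpha/(1-\alpha)}\rceil\le N$, and cover the vertices $1,\ldots,N$ by $O(N/q)$ sets of size $q$. For each pair of these sets, $P=\{p_1,\ldots,p_q\}$ and $Q$, we decide whether some triangle has one vertex in $P$ and another in $Q$.

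Name the integers $0,\ldots,V$, where $V=N+2q-1$, in order as
$$a_1,\ldots,a_q,\ b_1,\ldots,b_N,\ d_1,\ldots,d_q.$$
We introduce $m=3q-1$ classes. Each class $c$ has two sets of these integers, $\mathrm{In}_c$ and $\mathrm{Out}_c$.

- For each $i\le q$ there is a class with $\mathrm{In}_c=\{a_i\}$. Its set $\mathrm{Out}_c$ consists of $a_{i+1}$, if $i<q$, and all $b_j$ such that $j$ is adjacent to $p_i$.
- For each $v\in Q$ there is a class with $\mathrm{In}_c=\{b_j\mid j\text{ is adjacent to }v\}$ and $\mathrm{Out}_c=\{d_i\mid p_i\text{ is adjacent to }v\}$.
- For each $i<q$ there is a class with $\mathrm{In}_c=\{d_i\}$ and $\mathrm{Out}_c=\{d_{i+1}\}$.

Call the pairs in $\mathrm{In}_c\times\mathrm{Out}_c$ *arcs* of class $c$. Every path of arcs from 0 to $V$ has the form $a_1,\ldots,a_i,b_j,d_{i'},\ldots,d_q$ and consists of $q+1+i-i'$ arcs. Put $k=q+1$. A path with exactly $k$ arcs has $i=i'$, so such a path exists if and only if the required triangle does.

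Let $h_c(\tau)$ be $-1$ on $\mathrm{In}_c$, $+1$ on $\mathrm{Out}_c$, and 0 elsewhere. Let $B_\tau$ be a sequence containing $2+h_c(\tau)-h_c(\tau-1)$ points of each class $c$, in any order. This number lies between 1 and 4, because $\mathrm{In}_c$ precedes $\mathrm{Out}_c$. Let $R$ list the classes in the order $1,\ldots,m,m,\ldots,1$, with four consecutive points for each entry. The sample is
$$B_1\,R\,B_2\,R\cdots R\,B_V,$$
placed at distinct values. It has $n=\Theta(qN)$ points, so $k=\Theta(n^\alpha)$.

Let $\varphi_c(i)$ be $h_c(0)$ plus the number of points of class $c$ among the first $i$. At both ends of the $\tau$th copy of $R$, the quantity $\varphi_c(i)-h_c(\tau)$ is the same for all classes. Also $\varphi_c(n)=\Lambda+h_c(V)$, where $\Lambda=10V-8$.

If exactly $\tau$ of the sequences $B_1,\ldots,B_V$ are complete at a cut $i$, then for all classes $c$ and $c'$
$$\varphi_c(i)-\varphi_{c'}(i)\le h_c(\tau)-h_{c'}(\tau)+4.\tag{3}$$
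Indeed, no class leads another by more than four points in a prefix of $R$ or of $B_{\tau+1}$. For $c\ne c'$ and $0<\tau<V$, equality holds at some cut inside the $\tau$th copy of $R$.

Consider a partition with labels $c_1,\ldots,c_r$, $r\le k$, and end points $0=i_0<\cdots<i_r=n$. Let $0=\tau_0\le\cdots\le\tau_r=V$ be the corresponding numbers of complete sequences. Collecting the two terms at each cut and using (3), we bound the number of correctly classified points:
$$\sum_{e=1}^r\big(\varphi_{c_e}(i_e)-\varphi_{c_e}(i_{e-1})\big)\le\Lambda+4(r-1)+\sum_{e=1}^r\big(h_{c_e}(\tau_e)-h_{c_e}(\tau_{e-1})\big)\le\Lambda+6k-4.$$
Equality throughout requires $r=k$ and every term of the second sum to be 2. Then $\tau_0,\ldots,\tau_k$ is a path of arcs.

Conversely, suppose that a path with $k$ arcs exists. Consecutive arcs have different classes, since $\mathrm{In}_c\cap\mathrm{Out}_c=\emptyset$. We can therefore choose cuts with equality in (3) and attain the bound. Hence the triangle exists if and only if $TSE_k=n-(\Lambda+6k-4)$.

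There are $O(N^2/q^2)$ samples, and each is built and solved in $O(Nq^{2-\varepsilon})$ time. A randomized algorithm is repeated $O(\log N)$ times. The total is $\tilde O(N^3/q^\varepsilon)$. □

Triangle detection in $O(N^{3-\eta})$ time yields Boolean matrix multiplication in $\tilde O(N^{3-\eta/3})$ time by a combinatorial reduction (Vassilevska Williams & Williams, 2018). We can now state the equivalence.

**Theorem 3** *Any $O(nk^{1-\varepsilon})$ time algorithm for minimum TSE discretization, $0<\varepsilon\le1$, yields an $\tilde O(N^{3-\varepsilon/3})$ time algorithm for Boolean matrix multiplication. Any $O(N^\beta)$ time algorithm for Boolean matrix multiplication, $2\le\beta<3$, yields a randomized $\tilde O(nk^{1-(3-\beta)/(54-6\beta)})$ time algorithm for minimum TSE discretization. Neither reduction uses fast matrix multiplication of its own.*

**Proof** For the first claim use Theorem 2 with $\alpha=1/2$ and the reduction just quoted. For the second use Lemma 1 and Theorem 1 with $\gamma=(3-\beta)/6$. □

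Theorem 2 also limits preprocessing. Suppose that a pruning method, allowed to inspect the whole sample, retained an optimal partition among $O(k)$ cut points in near-linear time. With at most $3k$ classes the standard program would finish in $O(k^3)$ further steps. For any $\alpha<1/2$ this gives subcubic triangle detection.

## 6. Conclusion

The dynamic program for minimum training error discretization can be beaten by a polynomial factor in the arity, whatever the number of classes. Such an improvement is equivalent to subcubic Boolean matrix multiplication. This explains why comparing class frequencies and pruning cut points have not lowered the worst-case bound: success would give a combinatorial alternative to Strassen's algorithm, which has long been sought.

The saving in the exponent is small, and we do not claim a practical speed-up. The best exponent remains open. For the complete error curve we have the upper bound $O(n^{1.961})$, while Theorem 2 shows only that the problem is as hard as triangle detection on $\Theta(\sqrt n)$ vertices. The hard samples have $\Theta(k)$ classes and $k=O(\sqrt n)$, so they do not exclude simpler improvements for few classes or for much larger arities.
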